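\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{propo}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\hth}{\widehat{\bm{\theta}}}
\newcommand{\vt}{\vartheta}
\newcommand{\tn}[1]{\|#1\|_{\ell_2}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\bm{1}}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\sy}{\mathsf{y}}
\newcommand{\SR}{\mathsf{SR}}
\newcommand{\AR}{\mathsf{AR}}
\newcommand{\etest}{\eps_{\rm test}}

\title{A Short Proof of the Precise Asymptotics of\\
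Adversarial Training for Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training of a linear model is one of the few robust learning
methods whose risk is known exactly in high dimensions. Javanmard,
Soltanolkotabi and Hassani expressed the limiting error and norm of the
estimator through a minimax problem in five variables, which they reached by a
long reduction of Gordon's auxiliary optimization. We prove their theorem
without this reduction. The intermediate value theorem, applied to one scalar
equation, produces an explicit primal--dual pair. Substituting the pair into
the auxiliary optimization gives both limits at once, and substituting it into
the five-variable problem gives existence and uniqueness of the solution. The
only non-elementary tool is the Gaussian min--max comparison. The argument
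covers all admissible parameters, including degenerate ones for which the
original statement needs to be amended.
\end{abstract}

{\bf keywords.} Adversarial Training, Linear Regression, Gaussian Comparison,
Primal--Dual Certificates

\section{Introduction}

Adversarial training fits a model to worst-case perturbations of its training
inputs. It buys robustness, often at a cost in accuracy on clean inputs.
Javanmard, Soltanolkotabi and Hassani \cite{JSH20} computed this cost for linear
regression with Gaussian features, with sample size proportional to the
dimension. Their main result \cite[Theorem 3.3]{JSH20} gives the limits of the
estimation error and of the norm of the estimator. Their algorithmic tradeoff
curves and their analysis of double descent rest on it.

Their proof passes to an auxiliary optimization (AO) by the Convex Gaussian
Minimax Theorem (CGMT), and then solves the AO one variable at a time. This is
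laborious, because the loss couples every residual to the norm of the parameter.
It takes a Fenchel conjugate, several exchanges of minimum and maximum, the
Moreau envelope of a non-separable function, convergence of minimax problems,
a strict convexity theorem for expected Moreau envelopes, and a further argument
for the norm. Yet the CGMT needs only an upper and a lower bound on the AO, and
each can come from a single test point. This suggests a question:
\begin{quote}
\textit{Can the right test points be written down in advance, so that the
auxiliary optimization never has to be solved?}
\end{quote}

\noindent\textbf{Contributions.} We show that they can, and that all the steps
just listed can then be dropped.
\begin{itemize}
\item We construct a primal--dual pair, which we call a \emph{certificate}, from
any root of one scalar equation (Section~\ref{step2}).
\item We insert the certificate into the AO. The law of large numbers then gives
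the error and the norm of the estimator together (Section~\ref{step3}).
\item We insert the same certificate into the scalar problem of \cite{JSH20}.
Elementary inequalities show that it is a saddle point, and their equality cases
give uniqueness of all five variables (Section~\ref{step4}).
\end{itemize}
No lemma of \cite{JSH20} is used. The construction also yields the two values of
the adversary's power at which the scalar problem degenerates.

\section{Problem formulation}

We work in the setting of \cite{JSH20}.

\begin{definition}[Linear Regression Setting]
We observe $y_i=\bm x_i^T\bth_0+w_i$ for $1\le i\le n$, where all
$\bm x_i\sim\mathsf N(0,\bm I_p)$ and $w_i\sim\mathsf N(0,\sigma_0^2)$ are
independent. For $\eps\ge0$, the adversarially trained estimator is any
\begin{equation}\label{eq:est}
\hth^\eps\in\arg\min_{\bth\in\R^p}\ \max_{\tn{\bm\delta_i}\le\eps}\
\frac1{2n}\sum_{i=1}^n\big(y_i-(\bm x_i+\bm\delta_i)^T\bth\big)^2 .
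\end{equation}
\end{definition}

\begin{definition}[Asymptotic regime]
A sequence of instances $(\bth_0(n),p(n),\sigma_0(n))$ is converging if
$n/p\to\delta\in(0,\infty)$, $\sigma_0/\sqrt p\to\sigma\in[0,\infty)$ and
$\tn{\bth_0}/\sqrt p\to V\in[0,\infty)$.
\end{definition}

\noindent\textbf{Standard and adversarial risk.} For a fresh sample $(\bm x,y)$
and a test-time power $\etest$, these are
\[
\SR(\bth)=\frac1p\E(y-\bm x^T\bth)^2,\qquad
\AR(\bth)=\frac1p\E\max_{\tn{\bm\delta}\le\etest}\big(y-(\bm x+\bm\delta)^T\bth\big)^2 .
\]

\section{Main Results}

\subsection{The scalar problem and two thresholds}

Write $\sx=(\alpha,\tau_g)$, $\sy=(\beta,\gamma,\tau_h)$ and
$\omega=\sqrt{\alpha^2+\sigma^2}$. For sufficiently large constants
$K_\alpha,K_\beta$, the scalar problem of \cite{JSH20} is
\begin{equation}\label{eq:minimax}
\max_{0\le\beta\le K_\beta}\ \sup_{\gamma,\tau_h\ge0}\
\min_{0\le\alpha\le K_\alpha}\ \min_{\tau_g\ge0}\ D(\sx;\sy),\qquad D=A+B,
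\end{equation}
where, with $\zeta=\gamma(\tau_g+\beta)/(\delta\eps\beta\omega)$,
\begin{align}
A&=\frac{\delta\beta\omega^2}{2(\tau_g+\beta)}
+\frac{\delta\beta^2\omega^2}{2\tau_g(\tau_g+\beta)}
\Big(\erf\Big(\frac{\tau_*}{\sqrt2}\Big)-\zeta\tau_*\Big)+\frac{\beta\tau_g}2,
\label{eq:A}\\
B&=-\frac{\alpha}{2\tau_h}(\gamma^2+\beta^2)
+\gamma\sqrt{\frac{\alpha^2\beta^2}{\tau_h^2}+V^2}-\frac{\alpha\tau_h}2 .
\label{eq:B}
\end{align}
If $\zeta\le\sqrt{2/\pi}$ we set $\tau_*=0$, which accounts for the indicator in
\cite{JSH20}. Otherwise $\tau_*$ is the positive root of
\begin{equation}\label{eq:tau}
\frac\beta{\tau_g}\tau+\tau\erf\Big(\frac\tau{\sqrt2}\Big)
+\sqrt{\frac2\pi}\,e^{-\tau^2/2}=\zeta .
\end{equation}
Where these formulas divide by zero, we define $D$ by the variational expressions
\eqref{eq:Avar}--\eqref{eq:Bvar}, which agree with them elsewhere. A
\emph{solution} of \eqref{eq:minimax} is a pair in which $\sy$ maximizes
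$\inf_{\sx}D$ and $\sx$ minimizes $D(\,\cdot\,;\sy)$. Every saddle point is a
solution.

Let $Z\sim\mathsf N(0,1)$. For $\delta\le1$ put $\bar\tau=\infty$. For $\delta>1$
define $\bar\tau$ by $\delta\erf(\bar\tau/\sqrt2)=1$, and put
$\bar q=\delta\E\min(Z^2,\bar\tau^2)$. The two thresholds are
\[
\eps_+=\sqrt{\frac\pi2\Big(\frac1\delta+\frac{V^2}{\sigma^2+V^2}\Big)},\qquad
\eps_-=\begin{cases}\sqrt{1-\bar q}\,/(\delta\bar\tau)&\text{if $\sigma=0$ and $\delta>1$,}\\
0&\text{otherwise,}\end{cases}
\]
except that we set $\eps_\pm=0$ if $\sigma=V=0$. We call $\eps$ \emph{regular} if
$\eps_-<\eps<\eps_+$.

\subsection{Precise asymptotics of the estimator}

\begin{theorem}\label{thm:main}
Consider a converging sequence of instances, and assume that $\eps>0$, or that
$\eps=0$ and $\delta>1$.
\begin{itemize}
\item[(a)] Problem \eqref{eq:minimax} has a saddle point
$(\alpha_*,\tau_{g*};\beta_*,\gamma_*,\tau_{h*})$, and all saddle points have the
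same $\alpha_*$. If $\eps$ is regular, or if $\eps=0<\sigma$, this point is the
only solution of \eqref{eq:minimax}.
\item[(b)] In probability, $\frac1p\tn{\hth^\eps-\bth_0}^2\to\alpha_*^2$.
\item[(c)] In probability, $\frac1{\sqrt p}\tn{\hth^\eps}$ converges to a constant
$r_*$. For regular $\eps$,
\begin{equation}\label{eq:norm}
r_*=\frac{\beta_*\tau_*\sqrt{\alpha_*^2+\sigma^2}}{\eps\,\tau_{g*}} .
\end{equation}
For $\eps\ge\eps_+$ we have $\alpha_*=V$ and $r_*=0$. For $\eps\le\eps_-$ we have
$\alpha_*^2=\sigma^2/(\delta-1)$ and $r_*^2=V^2+\alpha_*^2$.
\end{itemize}
\end{theorem}

The hypotheses are those of \cite[Theorem 3.3]{JSH20}. There, uniqueness and
\eqref{eq:norm} are stated with no regularity condition, but the distinction is
necessary. Whenever $\eps$ is not regular, \eqref{eq:minimax} has a solution with
$\eps\tau_{g*}=0$, at which \eqref{eq:norm} is undefined. For $\eps>\eps_+>0$ it
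has a continuum of solutions. Both facts are shown in Appendix~\ref{app:deg}. The
description of \eqref{eq:minimax} as convex--concave also needs a qualification,
given in Appendix~\ref{app:cc}; our proof does not rely on that property.

\begin{corollary}\label{cor}
Under the same hypotheses, with $\omega_*=\sqrt{\alpha_*^2+\sigma^2}$, we have in
probability
\[
\SR(\hth^\eps)\to\omega_*^2,\qquad
\AR(\hth^\eps)\to\omega_*^2+2\sqrt{2/\pi}\,\etest r_*\omega_*+\etest^2r_*^2 .
\]
\end{corollary}

\section{Further Related Work}

The function $D$, the closed form of the loss, the role of soft thresholding and
the idea of applying the CGMT to \eqref{eq:est} are all from \cite{JSH20}. We know
of no other proof of their theorem. The CGMT has since been applied to adversarial
classification \cite{JS22}, random features \cite{HJ24} and distributionally
robust regression \cite{ASD22}, and extended to matrix variables \cite{GMH27}.
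Ribeiro et al.\ \cite{RZBS23} show that $\bm0$ solves \eqref{eq:est} exactly when
$\eps\ge\tn{\sum_iy_i\bm x_i}/\sum_i|y_i|$. Our $\eps_+$ is the limit of this
ratio. Thresholds of both kinds for the population risk appear in \cite{XZC21}.

Several ideas in our proof come from work on other estimators. The comparison
inequality is due to Gordon \cite{Gor88}, and its two-sided form to Stojnic
\cite{Sto13} and Thrampoulidis, Oymak and Hassibi \cite{TOH15}. Locating a
minimizer by comparing restricted and unrestricted minima is standard
\cite{TOH15,TAH18}. For the Lasso, \cite{MM21,CMW23} describe the near-minimizers
of the AO through the solution of a fixed-point system, and \cite{BM12}
parametrizes that system by a normalized threshold, as we do. Our certificate
consists of optimality conditions for a convex program in $L^2$. Such programs
are used in \cite{MRSY19,CMW23,BK23} to prove that fixed-point systems are
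solvable. The closest to ours is that of Bellec and Koriyama \cite{BK23}, who
treat separable losses and penalties, a class that excludes \eqref{eq:est}. What
we add is the explicit certificate for \eqref{eq:est}, and its use in place of
both the scalarization and the uniqueness analysis.

\section{Sketch and roadmap of the proof}

The following picture motivates the proof but is not used in it. Split
$\bth/\sqrt p$ into a component $a$ along $\bth_0$ and an orthogonal part of length
$b$. For a fixed $\bth$, the rescaled residuals are distributed as $\omega Z$, where
$\omega^2=\sigma^2+(V-a)^2+b^2$. By adapting the direction of the orthogonal part
to the data, the learner can move the residuals by $b/\sqrt\delta$ in root mean
square. Training should therefore behave like the convex program
\begin{equation}\label{eq:limit}
\min_{a,\,b,\,v}\ \E\big(|v|+\eps\sqrt{a^2+b^2}\big)^2
\quad\text{subject to}\quad\sqrt{\delta\E(\omega Z-v)^2}\le b .
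\end{equation}

\noindent\textbf{Step I: Simplification of the loss (Section \ref{step1}).}
We write the square root of the loss as a maximum over the unit ball.
\smallskip

\noindent\textbf{Step II: Construction of a certificate (Section \ref{step2}).}
We solve the optimality conditions of \eqref{eq:limit}. The optimal $v$ is a
soft-thresholded Gaussian, so only the threshold has to be found.
\smallskip

\noindent\textbf{Step III: Two test points for the AO (Section \ref{step3}).}
The dual part of the certificate bounds the AO from below by a function of
$(a,b)$ with a unique minimizer. The primal part attains the minimum. Hence
$(a,b)$ converges.
\smallskip

\noindent\textbf{Step IV: Solution of the scalar problem (Section \ref{step4}).}
The two parts of the certificate bound $D$ from below and from above in the same
way.

\section{Proofs}

\subsection{Notations}

For square-integrable functions of $Z$ we put $\ip uv=\delta\E[uv]$ and
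$\|u\|^2=\ip uu$. Functions act on vectors entrywise. For
$\bm g\sim\mathsf N(0,\bm I_n)$, the law of large numbers then reads
\begin{equation}\label{eq:lln}
p^{-1}u(\bm g)^Tv(\bm g)\to\ip uv\quad\text{in probability.}
\end{equation}
In the plane we write $|\cdot|$ for the norm and a dot for the inner product. Let
$\vt_0=(V,0)$. To a point $\vt=(a,b)$ we attach
\[
r=|\vt|,\qquad\alpha=|\vt_0-\vt|,\qquad\omega=\sqrt{\alpha^2+\sigma^2},
\]
and likewise $r_*,\alpha_*,\omega_*$ to a point $\vt_*$. Finally, let $Z_\tau$ be
$Z$ clipped to $[-\tau,\tau]$, and let $m(\tau)=\E|Z-Z_\tau|$. Direct integration
gives
\begin{equation}\label{eq:gauss}
\E[ZZ_\tau]=\erf(\tau/\sqrt2),\qquad
m(\tau)+\tau=\tau\erf(\tau/\sqrt2)+\sqrt{2/\pi}\,e^{-\tau^2/2}.
\end{equation}

\subsection{Simplification of the loss}\label{step1}

As $\bm\delta$ ranges over the ball of radius $\eps$, the number $\bm\delta^T\bth$
fills the interval with endpoints $\pm\eps\tn\bth$. Therefore
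\begin{equation}\label{eq:inner}
\max_{\tn{\bm\delta}\le\eps}|y-(\bm x+\bm\delta)^T\bth|=|y-\bm x^T\bth|+\eps\tn\bth .
\end{equation}
Here and in Section~\ref{step3} we divide $\bth$, $\bth_0$, $y_i$ and $w_i$ by
$\sqrt p$. We also rotate so that $\bth_0=(V_n,\bm0)$, and write
$\bth=(a,\bm z)\in\R\times\R^{p-1}$ and $\sigma_n=\sigma_0/\sqrt p$. Thus $V_n\to V$
and $\sigma_n\to\sigma$. Append the standardized noise to the design matrix as a last
column (an independent Gaussian column if $\sigma_0=0$). This gives a standard
Gaussian matrix $\bm G\in\R^{n\times(p+1)}$, and the residual vector is
$\bm G\bm\xi$ with $\bm\xi=(V_n-a,-\bm z,\sigma_n)$. By \eqref{eq:inner},
$\hth^\eps$ minimizes the convex function
\begin{equation}\label{eq:PO}
L(\bth)=\frac1{\sqrt p}\big\||\bm G\bm\xi|+\eps\tn\bth\one\big\|_{\ell_2}
=\frac1{\sqrt p}\ \max_{|\bm u|\le\bm s,\ \tn{\bm s}\le1}
\big\{\bm u^T\bm G\bm\xi+\eps\tn\bth\one^T\bm s\big\}.
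\end{equation}
Maximizing over $\bm s$ first replaces $\one^T\bm s$ by a concave function
$\varphi(\bm u)\ge0$ on the unit ball. Being concave, $\varphi$ is continuous in the
interior. It is also continuous at the boundary, because
$\tn{\bm s-|\bm u|}^2\le1-\tn{\bm u}^2$ implies
$0\le\varphi(\bm u)-\one^T|\bm u|\le\big(n(1-\tn{\bm u}^2)\big)^{1/2}$.

\subsection{Construction of a certificate}\label{step2}

\begin{definition}\label{def:cert}
Consider a point $\vt_*=(a_*,b_*)$, a unit vector $e_*\in\R^2$, numbers
$\mu,\beta_*,\gamma_*\ge0$, and square-integrable functions $u,v_*$ of $Z$. Put
\[
s=|v_*|+\eps r_*,\qquad\chi=\ip uZ,\qquad d=\gamma_*e_*-(0,\beta_*),\qquad
f(\alpha)=\chi\sqrt{\alpha^2+\sigma^2}-|d|\alpha+d\cdot\vt_0 .
\]
These data form a certificate if
\begin{itemize}
\item[(C1)] $|u|\le s$, \ $uv_*=s|v_*|$, \ $\omega_*Z=v_*+\mu u$ \ and \ $b_*=\mu\|u\|$;
\item[(C2)] $\beta_*\ge\|u\|$ and $\gamma_*\le\eps\ip s1$, with equality in both if $r_*>0$;
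\item[(C3)] $\vt_*=r_*e_*$, \ $d\cdot(\vt_0-\vt_*)=|d|\alpha_*$, \ and $\alpha_*$
minimizes $f$ on $[0,\infty)$;
\item[(C4)] $\chi>0$, and $d\cdot\vt_0>0$ if $\sigma=0$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:exist}
For regular $\eps$ there is a certificate with $b_*>0$, $v_*\ne0$ and
$\Prob(|u|<s)>0$.
\end{lemma}

\begin{proof}
For $0<\tau<\bar\tau$ and $\mu>0$ put
\[
T=\frac{\mu Z+Z_\tau}{1+\mu},\quad
k=\ip TZ=\delta\,\frac{\mu+\erf(\tau/\sqrt2)}{1+\mu},\quad q=\|T\|^2,\quad
\lambda=\delta\eps^2\mu\Big(1+\frac{\mu\,m(\tau)}{(1+\mu)\tau}\Big).
\]
As $\mu$ runs over $(0,\infty)$, the sum $k+\lambda$ increases strictly from
$\delta\erf(\tau/\sqrt2)<1$ to $\infty$. So the equation $k+\lambda=1$ defines a
continuous function $\mu=\mu(\tau)>0$. Since $T$ lies between $0$ and $Z$, we then
have $0<q\le k<1$. Put
\[
\omega^2=\frac{\sigma^2+\lambda^2V^2}{1-q},\qquad\vt=(a,b)=(kV,\sqrt q\,\omega),\qquad
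R(\tau)=\frac{\eps\mu r}{\tau\omega}=\frac{\eps\mu}\tau\sqrt{q+\frac{k^2V^2}{\omega^2}} .
\]
This is consistent with our notation, as $\sigma^2+|\vt_0-\vt|^2=\omega^2$. We claim
that $R$ tends to $\eps_+/\eps$ at $0$ and to $\eps_-/\eps$ at $\bar\tau$.

\smallskip\noindent\emph{The limit $\tau\to0$.}
The bound $\lambda<1$ forces $\mu\to0$. Hence $k\to0$ and $\lambda\to1$, which means
$\mu^2/\tau\to\sqrt{\pi/2}/(\delta\eps^2)$. In particular $\tau/\mu\to0$, so
$T/\mu\to Z$ in $L^2$. Thus $k/\mu\to\delta$, $q/\mu^2\to\delta$ and
$\omega^2\to\sigma^2+V^2$. Substituting gives $R\to\eps_+/\eps$.

\smallskip\noindent\emph{The limit $\tau\to\bar\tau$.}
We have $\delta\eps^2\mu\le\lambda<1$ and $\lambda V\le\omega$, so $\mu$ and
$\mu V/\omega$ are bounded. If $\delta\le1$, then $\bar\tau=\infty$ and $R\to0$. If
$\delta>1$, then $\lambda\le1-\delta\erf(\tau/\sqrt2)\to0$. Hence $\mu\to0$, $k\to1$,
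$q\to\bar q$ and $\lambda/\mu\to\delta\eps^2$. It follows that $\mu V/\omega$ tends to
$0$ if $\sigma>0$, and to $\sqrt{1-\bar q}/(\delta\eps^2)$ if $\sigma=0$. In every case
$R\to\eps_-/\eps$.

\smallskip\noindent\emph{The certificate.}
By the intermediate value theorem we can fix $\tau$ with $R(\tau)=1$, that is,
$\eps r=\tau\omega/\mu$. Take
\[
\vt_*=\vt,\quad e_*=\frac\vt r,\quad u=\frac{\omega T}\mu,\quad
v_*=\frac{\omega(Z-Z_\tau)}{1+\mu},\quad\beta_*=\frac b\mu,\quad
\gamma_*=\frac{\lambda r}\mu .
\]
Where $|Z|<\tau$ we have $v_*=0$ and $|u|=\omega|Z|/\mu<\eps r=s$. Elsewhere
$u=v_*+\eps r\operatorname{sgn}Z=s\operatorname{sgn}Z$. Also $v_*+\mu u=\omega Z$ and
$\mu\|u\|=\omega\sqrt q=b$. This proves (C1) and $\beta_*=\|u\|$. Next,
$\omega=\eps\mu r/\tau$ gives
\[
\eps\ip s1=\delta\eps\Big(\eps r+\frac{\omega\,m(\tau)}{1+\mu}\Big)=\frac{\lambda r}\mu,
\]
which completes (C2). Finally, $k+\lambda=1$ gives
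$d=\frac k\mu(\lambda V,-b)=\frac k\mu(\vt_0-\vt)$, while $\chi=\frac k\mu\omega$.
Hence the convex function $f$ has $f'(\alpha_*)=0$, and (C3) and (C4) follow.
\end{proof}

For non-regular $\eps$ there are certificates in closed form, listed in
Appendix~\ref{app:deg}. The only exception is the trivial case $\sigma=\eps V=0$,
which is settled there directly. From now on we fix a certificate. Note that
$\chi>0$ implies $\beta_*>0$ and $\|s\|>0$.

\begin{lemma}\label{lem:H}
The function $H(\vt)=\chi\omega+\gamma_*r-\beta_*b$ has $\vt_*$ as its only minimizer
in $\R^2$, and $H(\vt_*)=f(\alpha_*)=\|s\|^2$.
\end{lemma}

\begin{proof}
Two applications of Cauchy--Schwarz give
\begin{equation}\label{eq:CS}
\gamma_*r-\beta_*b\ \ge\ d\cdot\vt\ \ge\ d\cdot\vt_0-|d|\alpha .
\end{equation}
By (C3), both are equalities at $\vt_*$, and
$H(\vt)\ge f(\alpha)\ge f(\alpha_*)=H(\vt_*)$. If $\sigma>0$, the minimizer is unique
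because $H$ is strictly convex. If $\sigma=0$, then $\gamma_*e_*\cdot\vt_0>0$ by (C4).
Equality in \eqref{eq:CS} then puts $\vt$ on both lines $\R e_*$ and $\vt_0+\R d$,
which are not parallel since $\beta_*>0$. For the value, (C1) and (C2) give
$\chi\omega_*=\ip s{|v_*|}+\beta_*b_*$ and $\gamma_*r_*=\ip s{\eps r_*}$.
\end{proof}

\subsection{Two test points for the auxiliary optimization}\label{step3}

We use the following comparison, from \cite{Gor88} and \cite[Theorem 3]{TOH15}. The
two inequalities appear in this form as (16) and (21) in \cite{TOH14}.

\begin{theorem}[CGMT]\label{thm:cgmt}
Let $\bm G\in\R^{n\times(p+1)}$, $\bm g\in\R^n$ and $\bm h\in\R^{p+1}$ have independent
standard Gaussian entries. Let $\Xi\subset\R^{p+1}$ and $U\subset\R^n$ be nonempty and
compact, let $\psi$ be continuous on $\Xi\times U$, and put
\[
\Phi=\min_{\bm\xi\in\Xi}\max_{\bm u\in U}\big\{\bm u^T\bm G\bm\xi+\psi(\bm\xi,\bm u)\big\},\qquad
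\Psi=\min_{\bm\xi\in\Xi}\max_{\bm u\in U}
\big\{\tn{\bm\xi}\bm g^T\bm u+\tn{\bm u}\bm h^T\bm\xi+\psi(\bm\xi,\bm u)\big\}.
\]
Then $\Prob(\Phi<t)\le2\Prob(\Psi\le t)$ for all $t$. If $\Xi$ and $U$ are convex and
$\psi$ is convex--concave, then also $\Prob(\Phi>t)\le2\Prob(\Psi\ge t)$.
\end{theorem}

\begin{propo}\label{pro:conv}
For $\bth=(a,\bm z)$ let $\vt(\bth)=(a,\tn{\bm z})$. Then $\vt(\hth^\eps)\to\vt_*$ in
probability.
\end{propo}

\begin{proof}
Theorem~\ref{thm:cgmt} applies to \eqref{eq:PO}, with $U$ the unit ball and the
continuous convex--concave function $\psi=\eps\tn\bth\varphi(\bm u)$. The AO objective
is
\[
M(\bth)=\frac1{\sqrt p}\ \max_{|\bm u|\le\bm s,\ \tn{\bm s}\le1}
\big\{\tn{\bm\xi}\bm g^T\bm u+\tn{\bm u}\bm h^T\bm\xi+\eps\tn\bth\one^T\bm s\big\}.
\]
Let $S=\{\tn\bth\le r_*+1\}$, and write $\bm h=(h_1,\bar{\bm h},h_{p+1})$. Let
$b,r,\omega$ refer to $\vt(\bth)$. Uniformly on $S$,
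\[
\tn{\bm\xi}=\omega+o(1),\qquad
p^{-1/2}\bm h^T\bm\xi=-p^{-1/2}\bar{\bm h}^T\bm z+o_P(1)\ge-b-o_P(1).
\]

\noindent\emph{Lower bound.}
The pair $(\bm u,\bm s)=(u(\bm g),s(\bm g))/\tn{s(\bm g)}$ is feasible and does not
depend on $\bth$. By \eqref{eq:lln} and (C2), uniformly on $S$,
\begin{equation}\label{eq:lower}
M(\bth)\ge\frac{\chi\omega-\|u\|b+\eps\ip s1r}{\|s\|}-o_P(1)
\ge\frac{H(\vt(\bth))}{\|s\|}-o_P(1).
\end{equation}

\noindent\emph{Upper bound.}
Take $\bth^\circ=(a_*,b_*\bar{\bm h}/\tn{\bar{\bm h}})\in S$, for which
$p^{-1/2}\bm h^T\bm\xi=-b_*+o_P(1)$. By (C1) we have
$\omega_*\bm g=v_*(\bm g)+\mu u(\bm g)$. So every feasible pair satisfies
\[
\omega_*\bm g^T\bm u-\sqrt p\,b_*\tn{\bm u}+\eps r_*\one^T\bm s
\le s(\bm g)^T\bm s+\big(\mu\tn{u(\bm g)}-\sqrt p\,b_*\big)\tn{\bm u}.
\]
The first term on the right is at most $\tn{s(\bm g)}$. The second is $o_P(\sqrt p)$,
because $b_*=\mu\|u\|$. Hence
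\begin{equation}\label{eq:upper}
\min_SM\le M(\bth^\circ)\le\|s\|+o_P(1).
\end{equation}

\noindent\emph{Conclusion.}
Fix $0<\eta<1$ and let $S_\eta=\{\bth\in S:|\vt(\bth)-\vt_*|\ge\eta\}$. By
Lemma~\ref{lem:H} and compactness in the plane, there is $\kappa>0$, independent of
$n$, such that $H(\vt(\bth))/\|s\|\ge\|s\|+3\kappa$ on $S_\eta$. Apply the first
inequality of Theorem~\ref{thm:cgmt} on $S_\eta$ and the second on $S$. By
\eqref{eq:lower} and \eqref{eq:upper}, with probability tending to one,
\[
\min_SL\le\|s\|+\kappa<\|s\|+2\kappa\le\min_{S_\eta}L .
\]
The set $S_\eta$ contains the boundary of $S$, so by convexity $L>\min_SL$ outside
$S$ as well. Thus every minimizer of $L$ over $\R^p$ lies in $S\setminus S_\eta$.
\end{proof}

\subsection{Existence and uniqueness of the solution of the scalar problem}\label{step4}

For $x,t\ge0$ let $Q(x,t)=\frac12(x^2/t+t)$, with $Q(0,0)=0$ and $Q(x,0)=\infty$ for
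$x>0$. Then $Q(x,t)\ge x$, with equality exactly when $t=x$. We use the convention
$0\cdot\infty=0$.

\begin{lemma}\label{lem:var}
Wherever \eqref{eq:A} and \eqref{eq:B} are defined,
\begin{align}
A&=\inf_{v\in L^2,\ r\ge0}\Big\{\tfrac12\big\||v|+\eps r\big\|^2-\gamma r
+\beta\,Q\big(\|\omega Z-v\|,\tau_g\big)\Big\},\label{eq:Avar}\\
B&=\max_{e\in\R^2,\ |e|=1}\Big\{\gamma e\cdot\vt_0
-\alpha\,Q\big(|\gamma e-(0,\beta)|,\tau_h\big)\Big\},\label{eq:Bvar}
\end{align}
and the only minimizing value of $r$ in \eqref{eq:Avar} is
$\beta\tau_*\omega/(\eps\tau_g)$.
\end{lemma}

\begin{proof}
Expand the square in \eqref{eq:Bvar}. The part that depends on $e$ is
$\gamma e\cdot(V,\alpha\beta/\tau_h)$, and maximizing it gives \eqref{eq:B}.

In \eqref{eq:Avar} put $\nu=\tau_g/\beta$ and $\tau=\eps\nu r/\omega$. For fixed $r$,
pointwise minimization gives $v=\omega(Z-Z_\tau)/(1+\nu)$. The resulting function of
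$r$ has derivative
\[
\eps\ip{|v|+\eps r}1-\gamma
=\frac{\delta\eps\omega}{1+\nu}\Big(m(\tau)+\tau+\frac\tau\nu-\zeta\Big),
\]
which is strictly increasing. By \eqref{eq:gauss} and \eqref{eq:tau}, the minimum is
at $\tau=\tau_*$. At the minimizer, the derivative along $t\mapsto(tv,tr)$ vanishes at
$t=1$, so $\||v|+\eps r\|^2=\gamma r+\nu^{-1}\ip{\omega Z-v}v$. The infimum therefore
equals
\[
\frac{\ip{\omega Z-v}{\omega Z}}{2\nu}-\frac{\gamma r}2+\frac{\beta\tau_g}2
=\frac{\delta\omega^2\big(\nu+\erf(\tau_*/\sqrt2)-\zeta\tau_*\big)}{2\nu(1+\nu)}
+\frac{\beta\tau_g}2,
\]
which is \eqref{eq:A}.
\end{proof}

\begin{propo}\label{pro:saddle}
Let $\sx_*=(\alpha_*,b_*)$ and $\sy_*=(\beta_*,\gamma_*,|d|)$. For all $\sx,\sy$ with
nonnegative entries,
\begin{equation}\label{eq:saddle}
D(\sx_*;\sy)\le\tfrac12\|s\|^2\le D(\sx;\sy_*),
\end{equation}
and equality on the right forces $\alpha=\alpha_*$. Suppose also that $b_*>0$,
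$v_*\ne0$, and either $\eps=0$ or $\Prob(|u|<s)>0$. Then equality on the left forces
$\sy=\sy_*$, and equality on the right forces $\sx=\sx_*$.
\end{propo}

\begin{proof}
\emph{The left inequality.} Let $\sx=\sx_*$. Since $\|\omega_*Z-v_*\|=b_*$, the
choice $(v_*,r_*)$ in \eqref{eq:Avar} gives
$A\le\frac12\|s\|^2-\gamma r_*+\beta b_*$. For every unit vector $e$, the expression in
\eqref{eq:Bvar} is at most
\begin{equation}\label{eq:Bup}
\gamma e\cdot\vt_0-\big(\gamma e-(0,\beta)\big)\cdot(\vt_0-\vt_*)
=\gamma e\cdot\vt_*-\beta b_*\le\gamma r_*-\beta b_* .
\end{equation}
Adding the two bounds gives $D\le\frac12\|s\|^2$.

\smallskip\noindent\emph{The right inequality.} Let $\sy=\sy_*$. From $|u|\le s$ and
the inequalities in (C2) we get, for all $v$ and all $r\ge0$,
\begin{equation}\label{eq:Alow}
\begin{gathered}
\tfrac12\big\||v|+\eps r\big\|^2\ge\ip s{|v|+\eps r}-\tfrac12\|s\|^2
\ge\ip uv+\gamma_*r-\tfrac12\|s\|^2,\\
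\beta_*Q\big(\|\omega Z-v\|,\tau_g\big)\ge\beta_*\|\omega Z-v\|\ge\ip u{\omega Z-v}.
\end{gathered}
\end{equation}
Hence $A\ge\chi\omega-\frac12\|s\|^2$. The choice $e=e_*$ gives
$B\ge d\cdot\vt_0-|d|\alpha$. By (C3) and Lemma~\ref{lem:H},
$D\ge f(\alpha)-\frac12\|s\|^2\ge\frac12\|s\|^2$.

If equality holds, then $\alpha$ minimizes $f$ and $e_*$ attains the maximum in
\eqref{eq:Bvar}. For $\sigma>0$ the first fact determines $\alpha$, as $f$ is strictly
convex. For $\sigma=0$ we have $\gamma_*,V,|d|>0$ by (C4). The second fact then says
that $e_*$ is parallel to $(V,\alpha\beta_*/|d|)$, which again determines $\alpha$.
Since equality holds at $\sx_*$, we get $\alpha=\alpha_*$.

\smallskip
Now make the additional assumptions, and note that $r_*,\alpha_*\ge b_*>0$.

\smallskip\noindent\emph{Equality on the left.} In this case $(v_*,r_*)$ minimizes
\eqref{eq:Avar}. Differentiating in $r$ gives $\gamma=\eps\ip s1=\gamma_*$.
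Differentiating along $t\mapsto tv_*$ and using (C1) gives
$(1-\beta\mu/b_*)\ip s{|v_*|}=0$, so $\beta=b_*/\mu=\beta_*$. For the maximizing $e$,
equality in \eqref{eq:Bup} gives $\gamma_*e=\gamma_*e_*$. Equality in $Q(x,t)\ge x$ then
gives $\tau_h=|d|$.

\smallskip\noindent\emph{Equality on the right.} The infimum in \eqref{eq:Avar} is
attained: pointwise minimization over $v$ leaves a continuous function of $r$, which is
coercive if $\eps>0$ and constant if $\eps=0$. At a minimizer, equality in
\eqref{eq:Alow} gives
\[
|v|+\eps r=s,\qquad uv=s|v|,\qquad\tau_g=\|\omega_*Z-v\|.
\]
On the event $\{|u|<s\}$ both $v$ and $v_*$ vanish. Hence $\eps r=\eps r_*$, which is
also true if $\eps=0$. It follows that $|v|=|v_*|$. Where they are nonzero, both $v$
and $v_*$ have the sign of $u$. So $v=v_*$ and $\tau_g=b_*$.
\end{proof}

\subsection{Proofs of the main results}

\subsubsection{Proof of Theorem \ref{thm:main}}

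The case $\sigma=\eps V=0$ is treated in Appendix~\ref{app:deg}. In every other case
take the certificate from Lemma~\ref{lem:exist} or Appendix~\ref{app:deg}, and let
$K_\alpha>\alpha_*$ and $K_\beta>\beta_*$.

By \eqref{eq:saddle}, $(\sx_*;\sy_*)$ is a saddle point. Any saddle point $(\sx;\sy)$
satisfies $D(\sx;\sy_*)\le D(\sx;\sy)\le D(\sx_*;\sy)\le\frac12\|s\|^2$, so it has
$\alpha=\alpha_*$. If $\eps$ is regular or $\eps=0<\sigma$, the additional assumptions
of Proposition~\ref{pro:saddle} hold. Then $\inf_{\sx}D(\sx;\sy)<\frac12\|s\|^2$ for
$\sy\ne\sy_*$, and $\sx_*$ is the only minimizer of $D(\,\cdot\,;\sy_*)$. This proves (a).

In the original scale, Proposition~\ref{pro:conv} gives
$\tn{\hth^\eps-\bth_0}/\sqrt p\to|\vt_*-\vt_0|=\alpha_*$ and
$\tn{\hth^\eps}/\sqrt p\to|\vt_*|=r_*$. This proves (b) and the convergence in (c). At
the saddle point, $(v_*,r_*)$ minimizes \eqref{eq:Avar}. So for regular $\eps$,
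Lemma~\ref{lem:var} gives \eqref{eq:norm}. For other $\eps$, the values of $\alpha_*$
and $r_*$ are read off from $\vt_*$ in Appendix~\ref{app:deg}. \qed

\subsubsection{Proof of Corollary \ref{cor}}

Given the training data, $y-\bm x^T\hth^\eps$ is a centered Gaussian with variance
$\sigma_0^2+\tn{\hth^\eps-\bth_0}^2$. Square \eqref{eq:inner}, take expectations, and
apply parts (b) and (c) of Theorem~\ref{thm:main}. \qed

\appendix

\section{Proofs for the non-regular values of the adversary's power}\label{app:deg}

The four cases below cover all non-regular $\eps$. In each of them the saddle point
has $\eps\tau_{g*}=0$. In Cases I--III, conditions (C1)--(C4) follow by substituting
the listed values into Definition~\ref{def:cert}.

\medskip\noindent\textbf{Case I: $\eps\ge\eps_+>0$ (zero estimator).}
Take $\vt_*=0$, $\mu=0$ and $u=v_*=\omega_*Z$, where $\omega_*^2=\sigma^2+V^2$. Define
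$\gamma_*$ and $e_*$ by $\gamma_*e_*=(\delta V,\beta_*)$, where $\beta_*>0$ satisfies
\[
\delta\omega_*^2\le\beta_*^2\le\tfrac2\pi\delta^2\eps^2\omega_*^2-\delta^2V^2 .
\]
These two inequalities are (C2), and they can be met because $\eps\ge\eps_+$. We have
$\chi=\delta\omega_*$ and $d=\delta\vt_0$, so $f'(V)=0$. If $\eps>\eps_+$, then $\beta_*$
ranges over an interval of positive length, and each choice gives a saddle point by
Proposition~\ref{pro:saddle}.

\medskip\noindent\textbf{Case II: $\eps=0<\sigma$ and $\delta>1$ (least squares).}
Take $\vt_*=(V,\sigma/\sqrt{\delta-1})$, so that $\omega_*=\sqrt\delta\,b_*$, and
\[
e_*=\frac{\vt_*}{r_*},\quad\mu=\frac1{\delta-1},\quad
u=v_*=\frac{\delta-1}\delta\,\omega_*Z,\quad\beta_*=(\delta-1)b_*,\quad\gamma_*=0 .
\]
Then $\chi=(\delta-1)\omega_*$ and $d=(\delta-1)(\vt_0-\vt_*)$, so $f'(\alpha_*)=0$. Here
$b_*>0$ and $v_*\ne0$.

\medskip\noindent\textbf{Case III: $0<\eps\le\eps_-$ (recovery of $\bth_0$).}
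Here $\sigma=0<V$ and $\delta>1$. Take
\[
\vt_*=\vt_0,\quad e_*=(1,0),\quad\mu=0,\quad v_*=0,\quad
u=\frac{\eps V}{\bar\tau}Z_{\bar\tau},\quad\beta_*=\|u\|,\quad\gamma_*=\delta\eps^2V .
\]
Then $s=\eps V$, $\chi=\eps V/\bar\tau$ and $d=(\gamma_*,-\beta_*)$. Since $\eps\le\eps_-$,
we have $|d|^2=\chi^2(\delta^2\eps^2\bar\tau^2+\bar q)\le\chi^2$. So the affine function
$f$ is minimized at $\alpha_*=0$.

\medskip\noindent\textbf{Case IV: $\sigma=\eps V=0$ (vanishing loss).}
We first show that $\tn{\hth^\eps-\bth_0}=o_P(\sqrt p)$. If $\eps>0$, then $V=0$, and
comparing the loss at $\hth^\eps$ and at $\bm0$ gives
$n\eps^2\tn{\hth^\eps}^2\le\sum_iy_i^2=o_P(np)$. If $\eps=0$, the least-squares error is
$\sigma_0$ times a vector whose law does not involve $\sigma_0$. The norm of that vector
is bounded in probability, by the theorem in Case II.

It remains to prove (a) with $\alpha_*=0$. From \eqref{eq:Avar} and \eqref{eq:Bvar} we have
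$D(\sx;0)=0$, and the choice $(v,r)=(0,V)$ gives $D(0;\sy)\le0$. So the origin is a saddle
point, and the $\sx$ of any saddle point satisfies $\sup_{\sy}D(\sx;\sy)=0$. Suppose that
such an $\sx$ has $\alpha>0$. For small $t>0$ take $u=tZ$ and $\beta=t\sqrt\delta$.
\begin{itemize}
\item If $\eps>0$, take $\gamma=\beta$, $\tau_h=0$ and $s=|u|+\beta/(\delta\eps)$. Then $B=0$.
\item If $\eps=0$, take $\gamma=0$, $\tau_h=\beta$ and $s=|u|$. Then
$B=-t\sqrt\delta\,\alpha$, and $\delta>1$.
\end{itemize}
In both cases $|u|\le s$, $\beta=\|u\|$ and $\gamma\le\eps\ip s1$. So \eqref{eq:Alow}
applies and gives $A\ge t\delta\alpha-O(t^2)$. Hence $D>0$ for small $t$, a contradiction.

\section{In what sense the scalar problem is convex--concave}\label{app:cc}

Nothing in this appendix is used above.

\medskip\noindent\textbf{Convexity.}
The objective in \eqref{eq:Avar} is jointly convex in $(v,r,\omega,\tau_g)$. So $A$ is
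convex in $(\omega,\tau_g)$. It is even in $\omega$, hence nondecreasing for $\omega\ge0$,
and therefore convex in $\sx$. Also $B$ is a maximum of affine functions of $\alpha$. Thus
$D$ is convex in $\sx$.

\medskip\noindent\textbf{Concavity.}
As an infimum of affine functions, $A$ is concave in $\sy$. Define $\widetilde B$ by
\eqref{eq:Bvar} with $|e|\le1$ in place of $|e|=1$. In the variable $x=\gamma e$, this
maximizes a jointly concave function of $(x,\beta,\tau_h)$ under the convex constraint
$|x|\le\gamma$. Hence $\widetilde D=A+\widetilde B$ is convex--concave.
Proposition~\ref{pro:saddle} and its proof hold verbatim for $\widetilde D$.

For $\alpha,\tau_h>0$ the unconstrained maximizer is $x=(\tau_hV/\alpha,\beta)$, so
$\widetilde D=D$ whenever this point has norm at least $\gamma$. At the saddle point for
regular $\eps$, it equals $\vt_*/\mu$, and $r_*/\mu>\lambda r_*/\mu=\gamma_*$. So near
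that saddle point, $D$ coincides with a convex--concave function that has the same unique
solution.

The function $D$ itself is not globally concave in $\sy$ when $\eps,V>0$. For
$\alpha=\tau_h=1$ we have $\partial_\beta^2B=\gamma V^2(\beta^2+V^2)^{-3/2}-1$, which is
positive for large $\gamma$. Meanwhile \eqref{eq:Avar} shows that
$A-\beta\tau_g/2\to-\gamma^2/(2\delta\eps^2)$ as $\tau_g\to\infty$. So concavity in $\beta$
fails for large $\tau_g$. The term responsible, which is proportional to $\gamma$, is
absent from the Hessian in the proof of \cite[Lemma 6.2]{JSH20}.

\end{document}
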